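# A Short Convergence Proof for Augmented Lagrangian Physics-Informed Neural Networks (AL-PINNs)

Claude

*Autonomous unpublished manuscript*

**Abstract.** AL-PINNs impose the initial and boundary conditions of a partial differential equation through an augmented Lagrangian. Son, Cho and Hwang used a variant of Γ-convergence to argue that the iterates converge weakly to the solution of the Helmholtz, viscous Burgers and Klein–Gordon equations. We replace that framework by one algebraic identity, which shows that both residuals tend to zero. Short energy estimates finish the proof. Our hypotheses are no stronger than those used in the original argument. However, that argument discards an approximation error, which we keep and require to be summable. We verify this requirement for smooth solutions and show by example that it cannot be omitted for general network classes.

## 1. Introduction

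Physics-Informed Neural Networks (PINNs) [2] solve a partial differential equation (PDE) by minimizing its residual over a class of networks. Initial and boundary conditions usually enter through a penalty whose weight is hard to choose. Son, Cho and Hwang [1] treat them as constraints and add a learned Lagrange multiplier to the loss. Their main theorem states that quasi-minimizers of these losses, over networks of growing width, converge weakly to the solution of three benchmark equations.

Their proof introduces a modified Γ-convergence and an abstract convergence theorem for it. It then treats boundedness of the multipliers, equicoercivity, a liminf inequality, recovery sequences and admissibility of limit points.

In this paper, we observe that the loss at an iterate is a positive combination of the two squared residuals and the increment of the squared multiplier norm. That norm converges, so the residuals tend to zero. This step uses neither convexity nor any property of the PDE.

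The theorem in [1] is stated without a list of hypotheses, so we take them from its proof. There are three:

- bounds on derivatives of the boundary values;
- a lower bound on the penalty parameter;
- negligible approximation error.

We keep the first and weaken the other two. The third is treated in [1] as a consequence of universal approximation, but Proposition 3.9 shows that qualitative approximation of the solution does not suffice.

Section 2 describes the method and the identity. Section 3 proves the theorem and describes its scope. The auxiliary proofs are in Appendix A. No result of [1] is used.

### 1.1. Related works

**Multiplier methods for PINNs.** The analysis in [1] follows the Γ-convergence approach to the Deep Ritz method [3]. The arguments closest to ours are the Deep Uzawa proofs of Makridakis, Pim and Pryer [4] and their sequel with Rekatsinas [5]; see also [6]. They telescope the squared multiplier error for linear equations, using the optimality conditions of exact minimizers in a Hilbert space. Network errors are handled in [5] through strong convexity. We compare only values of the loss, which allows nonlinear equations and changing network classes.

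**Inexact augmented Lagrangian methods.** Expanding the squared multiplier norm is classical. It appears in [1] as well, where it serves only to bound the multipliers. Summable tolerances are familiar from Rockafellar [7], and Lemma 2.1 is the standard device behind quasi-Fejér convergence [8]. Dolgopolik [9] gives a general nonconvex theory for minimization over a fixed set.

**Stability and approximation.** Controlling the error of a PINN by its residuals is a standard strategy [10]. Our a priori bounds use the boundary interpolation of [1] and shorten its energy estimates. The time integration for the Klein–Gordon equation adapts the classical uniqueness proof for wave equations [11, §7.2]. The construction of polynomials from few neurons follows Mhaskar [12]; see also [13].

## 2. Preliminaries and Methods

### 2.1. Preliminaries

We consider the problem $Nu=f$, $Tu=g$ on an open rectangle $\Omega\subset\mathbb R^2$. For the evolution equations, $\Omega=(0,\tau)\times I$, where $I$ is a bounded interval. Each equation comes with a space $X$ in which we prove weak convergence.

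**Helmholtz equation.** Here $Nv=\Delta v+k^2v$, where $k^2$ is not a Dirichlet eigenvalue of $-\Delta$. We set $Tv=v|_{\partial\Omega}$ and $X=H^2(\Omega)$.

**Viscous Burgers equation.** Here $Nv=v_t+vv_x-\nu v_{xx}$ with $\nu>0$. The trace $Tv$ consists of $v(0,\cdot)$ and the two lateral traces, and
$$X=H^{1,2}(\Omega)=\{v: v,v_t,v_x,v_{xx}\in L^2(\Omega)\}.$$

**Klein–Gordon equation.** Here $Nv=v_{tt}-\alpha v_{xx}+\phi(v)$, where $\phi(s)=\mu s+\gamma s^p$, the constants $\alpha,\mu,\gamma$ are positive, and $p$ is a positive odd integer ($p=3$ in [1]). The trace $Tv$ consists of $v(0,\cdot)$, $v_t(0,\cdot)$ and the two lateral traces, and $X=H^1(\Omega)$.

As in [1], we assume that a strong solution $u$ exists. By this we mean $u\in S$, where $S=H^{1,2}(\Omega)$ for the Burgers equation and $S=H^2(\Omega)$ otherwise. We use the standard facts that $S$ embeds in $L^\infty(\Omega)$ and that polynomials are dense in $S$. The maps $N$ and $T$ are continuous from $S$ to $L^2$.

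Unmarked norms and inner products are those of $L^2$, over $\Omega$ or over the sides on which $T$ is defined.

### 2.2. The augmented Lagrangian method for PINNs

Fix a penalty parameter $\beta>0$, a step size $\eta>0$ and an initial multiplier $\lambda_1\in L^2$. Let $A_n\subset C^2(\overline\Omega)$ be the set of networks used at step $n$, and put
$$L_n(v)=\|Nv-f\|^2+\beta\|Tv-g\|^2+\langle\lambda_n,Tv-g\rangle .$$
A sequence of *quasi-minimizers* $u_n\in A_n$ and its multipliers satisfy
$$L_n(u_n)\le\inf_{A_n}L_n+\delta_n,\qquad \lambda_{n+1}=\lambda_n+\eta\,(Tu_n-g),\tag{1}$$
where $0\le\delta_n\to0$. We write
$$r_n=Nu_n-f,\qquad b_n=Tu_n-g,\qquad \kappa=\beta-\eta/2 .$$

### 2.3. General statements on convergence

Squaring the update gives $\|\lambda_{n+1}\|^2-\|\lambda_n\|^2=2\eta\langle\lambda_n,b_n\rangle+\eta^2\|b_n\|^2$. Therefore
$$L_n(u_n)=\|r_n\|^2+\kappa\|b_n\|^2+\frac{\|\lambda_{n+1}\|^2-\|\lambda_n\|^2}{2\eta}.\tag{2}$$
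We combine this identity with an elementary fact.

**Lemma 2.1.** *Let $y_n,a_n\ge0$, with $\sum a_n<\infty$ and $y_{n+1}\le(1+a_n)y_n$. Then $y_n$ has a finite limit.*

*Proof.* The products $\pi_n=\prod_{j<n}(1+a_j)$ converge, and $y_n/\pi_n$ is nonnegative and nonincreasing. ∎

## 3. Convergence Analysis

We first state the three hypotheses and compare each with its use in [1].

**Assumption 3.1 (boundary derivatives).** The following tangential derivatives of $u_n$ are bounded in $L^2$, uniformly in $n$:

- *Helmholtz:* the second derivative on each side.
- *Burgers:* the first derivative on the initial and lateral sides.
- *Klein–Gordon:* the first derivative on the initial side and the second derivative on the lateral sides.

All of these bounds are assumed in [1, Appendix D].

**Assumption 3.2 (large penalty).** We have $\kappa>0$, and the numbers $s_n=\max\{\delta_n-\kappa\|b_n\|^2,0\}$ are summable.

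In [1, Appendix D], a sufficiently large penalty means $\beta>\eta/2+\delta_n/\|b_n\|^2$ for all $n$. (The square is missing in print, but the preceding inequality there requires it.) This condition gives $s_n=0$. Assumption 3.2 also holds for every $\beta>\eta/2$ when $\sum\delta_n<\infty$.

**Assumption 3.3 (approximation error).** There are summable numbers $\varepsilon_n\ge0$ such that
$$\inf_{A_n}L_n\le\varepsilon_n\,(1+\|\lambda_n\|^2).$$

To bound the multipliers, [1] estimates the loss by $\delta_n+O(\varepsilon)$ and then drops the second term. This amounts to taking $\varepsilon_n=0$. We verify the weaker Assumption 3.3 with the following Jackson-type theorem.

**Theorem 3.4** (Bagby, Bos and Levenberg [14]). *Let $v\in C^s(\mathbb R^2)$ have compact support. There are polynomials $q_m$ of degree at most $m$ such that $\|v-q_m\|_{C^j(\overline\Omega)}=o(m^{j-s})$ for $0\le j\le s$, as $m\to\infty$.*

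Since $\Omega$ is a rectangle, the theorem applies to every $v\in C^s(\overline\Omega)$ after extension.

Let $\mathcal N_w$ denote all fully connected networks of width $w$ with a fixed number of hidden layers, at least one. The activation $\sigma$ is any nonpolynomial $C^\infty$ function, such as $\tanh$.

**Proposition 3.5.** *Assumption 3.3 holds in each of the following cases.*

1. *$A_n=\mathcal N_n$ and $u\in C^4(\overline\Omega)$.*
2. *$u$ is any strong solution and $A_n=\mathcal N_{w_n}$, where $w_n$ grows sufficiently fast. The required growth does not depend on the iterates.*

The first case includes the three benchmark problems computed in [1], whose solutions are smooth.

The next theorem passes from residuals to solutions.

**Theorem 3.6.** *Let $v_n\in C^2(\overline\Omega)$ obey the bounds of Assumption 3.1. If $Nv_n\to f$ and $Tv_n\to g$ in $L^2$, then $v_n\rightharpoonup u$ in $X$.*

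We can now prove the main theorem.

**Theorem 3.7.** *Let $u_n$ be quasi-minimizers as in (1) for the Helmholtz, viscous Burgers or Klein–Gordon equation. Under Assumptions 3.1–3.3, the multipliers are bounded, both residuals tend to zero in $L^2$, and $u_n\rightharpoonup u$ in $X$. In particular, $u_n\to u$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$.*

*Proof.* Put $y_n=1+\|\lambda_n\|^2$. By (1), (2) and Assumption 3.3,
$$\|r_n\|^2+\kappa\|b_n\|^2+\frac{y_{n+1}-y_n}{2\eta}\le\delta_n+\varepsilon_ny_n.\tag{3}$$
Since $\delta_n-\kappa\|b_n\|^2\le s_n\le s_ny_n$, this gives
$$y_{n+1}\le\bigl(1+2\eta(s_n+\varepsilon_n)\bigr)y_n .$$
By Lemma 2.1, $y_n$ converges. Hence $y_{n+1}-y_n\to0$ and $\varepsilon_ny_n\to0$, so (3) forces $r_n\to0$ and $b_n\to0$.

Theorem 3.6 now gives $u_n\rightharpoonup u$ in $X$. Finally, $X$ embeds continuously in $H^1(\Omega)$ and compactly in $L^2(\Omega)$. ∎

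**Remark 3.8.** One can also read [1] as counting the approximation error within the tolerance, so that $L_n(u_n)\le\delta_n$. Then (3) holds with $\varepsilon_n=0$, and the theorem follows for every strong solution without Assumption 3.3.

The last two results describe the scope of the theorem and are not needed for its proof. The first shows that some quantitative control of the approximation error is necessary.

**Proposition 3.9.** *Consider the Burgers equation with $f=0$, $g=0$, $\lambda_1=0$ and any $\beta\ge2\eta$. There are nested sets $A_n\subset\mathcal N_n$ with the following properties.*

1. *Every $v\in C^2(\overline\Omega)$ with $Tv=g$ lies in the $C^2$ closure of $\bigcup_nA_n$.*
2. *Some sequence of exact minimizers satisfies Assumptions 3.1 and 3.2 and has bounded multipliers, but does not converge weakly to $u=0$.*

This example uses proper subsets of $\mathcal N_n$. For the whole class, a weaker conclusion holds with no rate on the tolerances and less smoothness.

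**Proposition 3.10.** *Let $A_n=\mathcal N_n$, $u\in C^2(\overline\Omega)$ and $\beta>\eta/2$. Every sequence of quasi-minimizers satisfying Assumption 3.1 converges weakly to $u$ in $X$ along a set of indices of density one.*

We do not prove convergence of the entire sequence under these weaker hypotheses, and the argument of [1] does not establish it either.

## 4. Conclusions

Convergence of AL-PINNs follows from identity (2) and the stability of the PDE, without Γ-convergence. The identity gives bounded multipliers and strong convergence of both residuals in one step. The same proof applies to any other equation for which Assumption 3.3 and the analogue of Theorem 3.6 hold.

## Appendix A. Proof of Theorems

Constants $C,c>0$ do not depend on $n$. In the proof of Theorem 3.6 we write $v=v_n$, and "bounded" means uniformly in $n$.

Since $Tv_n$ is bounded in $L^2$, Assumption 3.1 bounds each side trace in the full $H^1$ or $H^2$ norm. The operator $P_x$ interpolates linearly in $x$ between two opposite sides of $\Omega$, and $P_y$ does the same in $y$. We write $\|\cdot\|_I$ for the $L^2(I)$ norm at a fixed time.

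### Proof of Theorem 3.6 for the Helmholtz equation

Let $\psi_j$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$ given by products of sines, with eigenvalues $\omega_j$. They are also orthogonal in $H^2$, with $\|\psi_j\|_{H^2}\le C\omega_j$. Since $k^2$ is not an eigenvalue, $|k^2-\omega_j|\ge c\omega_j$. For $z\in H^2\cap H^1_0$, Green's formula therefore gives
$$\|Nz\|^2=\sum_j(k^2-\omega_j)^2\langle z,\psi_j\rangle^2\ge c\|z\|_{H^2}^2.\tag{4}$$

Put $\ell=P_xv+P_yv-P_xP_yv$. This is a sum of side traces times affine functions and corner values times bilinear functions, so it is bounded in $H^2(\Omega)$. The function $z=v-\ell=(1-P_x)(1-P_y)v$ vanishes on $\partial\Omega$, and $Nz=Nv-N\ell$ is bounded in $L^2$. By (4), $v_n$ is bounded in $X$.

Every weak subsequential limit $w$ satisfies $Nw=f$ and $Tw=g$. Applying (4) to $w-u$ gives $w=u$. ∎

### Proof of Theorem 3.6 for the viscous Burgers equation

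*Boundedness.* Put $\ell=P_xv$ and $z=v-\ell$. Then $\ell$ and $\ell_x$ are bounded in $L^\infty$, $\ell_t$ is bounded in $L^2$, and $\ell_{xx}=0$. The function $z$ vanishes on the lateral sides, $z(0,\cdot)$ is bounded in $H^1(I)$, and
$$z_t-\nu z_{xx}=F-(\ell z)_x-zz_x,\qquad F=Nv-\ell_t-\ell\ell_x,\tag{5}$$
where $F$ is bounded in $L^2(\Omega)$. Multiplying by $2z$ and integrating over $I$ gives
$$\frac{d}{dt}\|z\|_I^2+2\nu\|z_x\|_I^2=\int_I(2Fz-\ell_xz^2)\le\|F\|_I^2+C\|z\|_I^2 .$$
By Grönwall's inequality, $\int_0^\tau\|z_x\|_I^2\,dt$ is bounded.

Next, square (5) and integrate over $I$. Since $z_t$ vanishes at the endpoints and $\sup_I|z|\le C\|z_x\|_I$, we get
$$\|z_t\|_I^2+\nu^2\|z_{xx}\|_I^2+\nu\frac{d}{dt}\|z_x\|_I^2\le C\|F\|_I^2+C\bigl(1+\|z_x\|_I^2\bigr)\|z_x\|_I^2 .$$
The factor in parentheses has bounded time integral, so Grönwall's inequality bounds $\sup_t\|z_x\|_I$. Integrating in time then bounds $z_t$ and $z_{xx}$ in $L^2(\Omega)$. Thus $v_n$ is bounded in $X$.

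*Identification of the limit.* Let $w$ be a weak subsequential limit. Along that subsequence $v_n\to w$ in $L^2$, so $v_n^2\to w^2$ in $L^1$. Passing to the limit in distributions gives $Nw=f$, and continuity of the trace gives $Tw=g$.

The difference $e=w-u$ has zero initial and lateral data and solves $e_t-\nu e_{xx}=-\tfrac12((w+u)e)_x$. Since $w,u\in L^\infty$,
$$\frac{d}{dt}\|e\|_I^2+2\nu\|e_x\|_I^2=\int_I(w+u)ee_x\le2\nu\|e_x\|_I^2+C\|e\|_I^2 .$$
Hence $e=0$. ∎

### Proof of Theorem 3.6 for the Klein–Gordon equation

*Boundedness.* Again put $\ell=P_xv$ and $z=v-\ell$. Now $\ell$, $\ell_x$ and $\ell_t$ are bounded in $L^\infty$, and
$$z_{tt}-\alpha z_{xx}+\phi(v)=F,\qquad F=Nv-\ell_{tt},$$
where $F$ is bounded in $L^2(\Omega)$. Let $\Phi(s)=\int_0^s\phi$. Since $p$ is odd, $\Phi\ge0$ and $|\phi|\le C(1+\Phi)$. The energy
$$E(t)=\tfrac12\|z_t\|_I^2+\tfrac\alpha2\|z_x\|_I^2+\int_I\Phi(v)$$
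therefore satisfies
$$E'=\int_I\bigl(Fz_t+\phi(v)\ell_t\bigr)\le\|F\|_I^2+C(1+E).$$
The value $E(0)$ is bounded, because $v(0,\cdot)$ is bounded in $H^1(I)$ and $v_t(0,\cdot)$ converges in $L^2(I)$. By Grönwall's inequality, $\sup_tE$ is bounded. Thus $v_n$ is bounded in both $H^1(\Omega)$ and $L^\infty(\Omega)$.

*Identification of the limit.* It remains to show that $e=v_n-u$ tends to zero in $L^2(\Omega)$. The lateral traces of $v_n$ are bounded in $H^2(0,\tau)$ and converge in $L^2$, so they converge in $H^1$. Consequently $h=P_xe$ tends to zero uniformly, and $h_t\to0$ in $L^2(\Omega)$.

Put $\zeta=e-h$ and $Z(t,\cdot)=\int_0^t\zeta\,ds$. Both vanish on the lateral sides. Subtracting the equations for $v_n$ and $u$ and integrating in time gives
$$\zeta_t-\alpha Z_{xx}=G,\qquad G=e_t(0,\cdot)-h_t+\int_0^t\bigl(Nv_n-f-\phi(v_n)+\phi(u)\bigr)\,ds .$$
The $L^\infty$ bound gives $|\phi(v_n)-\phi(u)|\le C(|\zeta|+|h|)$. Hence, uniformly in $t$,
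$$\int_0^t\|G\|_I^2\,ds\le o(1)+C\int_0^t\|\zeta\|_I^2\,ds .$$
Multiplying the equation by $2\zeta=2Z_t$ and integrating, we obtain
$$\|\zeta(t)\|_I^2+\alpha\|Z_x(t)\|_I^2=\|\zeta(0)\|_I^2+2\int_0^t\!\!\int_IG\zeta\le o(1)+C\int_0^t\|\zeta\|_I^2\,ds .$$
By Grönwall's inequality $\zeta\to0$ in $L^2(\Omega)$, and so $e\to0$. ∎

### Proof of Proposition 3.5

Let $m\ge1$ and $w\ge(m+1)^2$. We first show that the $C^2(\overline\Omega)$ closure of $\mathcal N_w$ contains every polynomial of degree at most $m$.

There is an interval on which $\sigma^{(m)}$ does not vanish. By Rolle's theorem, the lower derivatives have finitely many zeros there. So we can choose $\xi$ with $\sigma^{(j)}(\xi)\ne0$ for $0\le j\le m$. Denote the two variables by $x,y$. For $i+j\le m$,
$$\partial_a^i\partial_b^j\,\sigma(ax+by+\xi)\big|_{a=b=0}=\sigma^{(i+j)}(\xi)\,x^iy^j .$$
The corresponding forward difference quotients in $(a,b)$, with step $h$, converge in $C^2(\overline\Omega)$ as $h\to0$. All of them are combinations of the same $(m+1)^2$ neurons, namely those with $a,b\in\{0,h,\dots,mh\}$. This proves the claim for one hidden layer.

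Each additional layer can pass on the two inputs through the map $s\mapsto(\sigma(\xi+hs)-\sigma(\xi))/(h\sigma'(\xi))$, which tends to the identity in $C^2$ on bounded sets. The claim therefore holds at every fixed depth.

For fixed $n$, the loss $L_n$ is continuous on $C^2(\overline\Omega)$. Thus every polynomial $q$ of degree at most $m$ satisfies
$$\inf_{\mathcal N_w}L_n\le\|Nq-f\|^2+\beta\|Tq-g\|^2+\|\lambda_n\|\,\|Tq-g\|.\tag{6}$$
Since $\|\lambda_n\|\le1+\|\lambda_n\|^2$, we may take
$$\varepsilon_n=\|Nq-f\|^2+\beta\|Tq-g\|^2+\|Tq-g\| .$$

In case 1, finitely many indices do not affect summability, so let $n\ge4$ and $m=\lfloor\sqrt n\rfloor-1$. Apply Theorem 3.4 with $s=4$. The map $N$ is locally Lipschitz from $C^2$ to $L^2$, and $T$ is bounded on $C^1$. Hence $\|Nq_m-f\|=O(n^{-1})$ and $\|Tq_m-g\|=O(n^{-3/2})$, which gives $\varepsilon_n=O(n^{-3/2})$.

In case 2, density in $S$ provides a polynomial $q$ with $\varepsilon_n\le2^{-n}$. It suffices that $w_n\ge(m+1)^2$, where $m=\max\{1,\deg q\}$. ∎

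### Proof of Proposition 3.9

Let $c_n\in(0,\tfrac12]$ decrease to zero, with $\sum c_n=\infty$. Let $A_n$ consist of the constant $-1$ and all $v\in\mathcal N_n$ with $Tv\ge c_n$ pointwise. If $Tv=0$ and $c>0$, then any network sufficiently close to $v+c$ belongs to $A_n$ for large $n$. This proves property 1.

Suppose that $\lambda_n$ is a nonnegative constant. Constants have zero PDE residual, and $\beta s^2+\lambda_ns$ increases for $s\ge0$. So one of the constants $c_n$ and $-1$ is an exact minimizer. Comparing their losses, we may take
$$u_n=\begin{cases}-1,&\lambda_n\ge\beta(1-c_n),\\ c_n,&\lambda_n<\beta(1-c_n).\end{cases}$$
Since $\beta(1-c_n)\ge\eta$, induction shows that every $\lambda_n$ is a constant in $[0,\beta+\eta]$. Assumptions 3.1 and 3.2 hold with $\delta_n=0$.

If $u_n=c_n$ for all large $n$, then $\sum c_n=\infty$ would force $\lambda_n\to\infty$. Hence $u_n=-1$ infinitely often. ∎

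### Proof of Proposition 3.10

By (1), (6) and Theorem 3.4 with $s=2$, there are numbers $0\le\rho_j\to0$ such that $L_j(u_j)\le\rho_j(1+j^{-1/2}\|\lambda_j\|)$. Put $M_n=\max_{j\le n+1}\|\lambda_j\|$. Summing (2) gives
$$\sum_{j\le n}\bigl(\|r_j\|^2+\kappa\|b_j\|^2\bigr)+\frac{\|\lambda_{n+1}\|^2}{2\eta}\le\frac{\|\lambda_1\|^2}{2\eta}+\sum_{j\le n}\rho_j+M_n\sum_{j\le n}\frac{\rho_j}{\sqrt j}.$$
The right side is nondecreasing in $n$, so it also bounds $M_n^2/(2\eta)$. It has the form $o(n)+o(\sqrt n)M_n$. Hence $M_n=o(\sqrt n)$, and the sum on the left is $o(n)$.

A nonnegative sequence whose averages tend to zero converges to zero along a set of density one. Theorem 3.6 applies along that set. ∎
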